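# A Successive Quasi-Convex Approximation Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive pseudo-convex approximation algorithm of Yang and Pesavento finds stationary points of a differentiable function by minimizing pseudo-convex approximations and searching along the resulting directions. Pseudo-convexity has been regarded as indispensable for its convergence. We prove that quasi-convexity is enough. With the exact line search, or with a finite grid search, every limit point is stationary, even if the objective function and its approximations are nondifferentiable and the approximate problems are solved inexactly. With the Armijo rule, the same holds for a continuously differentiable objective function under any one of several mild conditions, and a counterexample shows that some condition is needed. We also determine the worst-case complexity on smooth problems: it is $\Theta(\epsilon^{-2-2/\nu})$ when the approximations have $\nu$-Hölder gradients. A finite bound exists whenever their gradients have a modulus of continuity $o(1/\log(1/r))$. It can fail for $O(1/\log(1/r))$, even with pseudo-convex approximations.

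**Index Terms:** Energy efficiency, iteration complexity, line search, nondifferentiable optimization, quasi-convexity, successive convex approximation.

## I. Introduction

This paper concerns iterative algorithms for the problem
$$
\underset{x}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad x\in\mathcal X, \tag{1}
$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $f:\mathcal X\to\mathbb R$ is locally Lipschitz and directionally differentiable. This class contains smooth functions, sums of a smooth function and a convex function on $\mathbb R^n$, and maxima of finitely many smooth functions.

A common approach is to minimize an approximate function built at the current point, and then to move toward its minimizer. The conditional gradient and gradient projection methods are of this type [2]. So are the schemes of [3], which use strongly convex approximations, and those of [4], which use either global upper bounds or strictly convex approximations. Yang and Pesavento [1, Th. 2] showed that much less is needed. If $f$ and the approximate functions are continuously differentiable and the latter are *pseudo-convex*, then every limit point is stationary under the exact or the Armijo line search.

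Later extensions admit nondifferentiable objective functions, block updates and inexact solutions, but they return to convex approximate problems [5]–[8]. Stationarity can also be enforced, almost surely, by adding random exploration steps [9]. Complexity bounds are known for upper-bound, linear and quadratic approximations [10]–[12].

The theory for nonconvex approximations that are not upper bounds thus has three limitations. Firstly, it requires pseudo-convexity, an assumption described as tight in [1]. Secondly, it relies on differentiability, which is why the minimum energy efficiency problem is left untreated in [13]. Thirdly, we know of no convergence rate for general pseudo-convex approximations.

Our contributions address these three points.

1) We prove the convergence theorem for *quasi-convex* approximate functions. Under the exact line search, no assumption has to be added to those of [1]. We also show that quasi-convexity cannot be dropped.

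2) Under the exact line search, or a finite grid search, neither $f$ nor its approximation has to be differentiable. The approximate problems may be solved inexactly.

3) We give a dimension-free complexity bound for smooth problems, with the optimal exponent. We also identify the regularity of the approximate functions at which such bounds cease to exist.

Sec. II collects the definitions. Sec. III presents the algorithm, its convergence and its complexity. Sec. IV contains an application and the worst-case examples, and Sec. V concludes. The proofs are in the appendices.

*Notation:* The norm is Euclidean, $e_i$ is the $i$-th unit vector, $[a]^+=\max(a,0)$, and $[x,y]$ is the segment joining $x$ and $y$. For a block vector, $x_{-k}$ collects all blocks other than $x_k$.

## II. Preliminaries on Directional Derivatives and Quasi-Convex Functions

All properties of functions, including differentiability, are understood relative to $\mathcal X$.

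**Stationary point.** Let $f'(y;d)=\lim_{\gamma\downarrow0}(f(y+\gamma d)-f(y))/\gamma$. A point $y\in\mathcal X$ is stationary for (1) if $f'(y;x-y)\ge0$ for all $x\in\mathcal X$. For differentiable $f$, this is the definition used in [1].

**Quasi-convex function.** A function $h$ is quasi-convex if its sublevel sets in $\mathcal X$ are convex, and quasi-concave if $-h$ is quasi-convex. For quasi-convex $h$, whenever the derivative exists,
$$
h(x)\le h(y)\ \Longrightarrow\ h'(y;x-y)\le0. \tag{2}
$$

**Pseudo-convex function.** A differentiable function $h$ is pseudo-convex if $h(x)<h(y)$ implies $\nabla h(y)^T(x-y)<0$. Every pseudo-convex function is quasi-convex.

**Modulus of continuity.** A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$. We say that $\nabla h$ has modulus $\omega$ if $\|\nabla h(x)-\nabla h(y)\|\le\omega(\|x-y\|)$ on $\mathcal X$.

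## III. The Successive Quasi-Convex Approximation Algorithm

At the iterate $x^t$, the algorithm forms the approximate problem
$$
\underset{x}{\text{minimize}}\quad\tilde f(x;x^t)\qquad\text{subject to}\quad x\in\mathcal X. \tag{3}
$$
We write $\mathbb Bx^t\in\mathcal X$ for the computed, possibly inexact, solution and put $d^t=\mathbb Bx^t-x^t$. The following conditions are assumed for all $x,y\in\mathcal X$:

(B1) $\tilde f(\cdot;y)$ is quasi-convex;

(B2) $\tilde f(\cdot;y)$ is locally Lipschitz, and $\tilde f(x;\cdot)$ is continuous;

(B3) the derivative of $\tilde f(\cdot;y)$ at $y$ in the direction $x-y$ exists and equals $f'(y;x-y)$.

Under these conditions, the slope of $f$ along $d^t$ can be zero at a nonstationary point. The key observation is that $f$ decreases along $d^t$ all the same.

**Proposition 1 (Decrease and descent direction).** *Assume (B1)–(B3), and let $y$ be nonstationary. Then $y$ does not minimize $\tilde f(\cdot;y)$, and every $b\in\mathcal X$ with $\tilde f(b;y)<\tilde f(y;y)$ has the following properties.*

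*(i) $f(y+\gamma(b-y))<f(y)$ for all sufficiently small $\gamma>0$.*

*(ii) If $f$ is continuously differentiable, then $\nabla f(y)^T(b-y)<0$ under any one of these conditions:*

*(C1) $\tilde f(\cdot;y)$ is pseudo-convex;*

*(C2) $\|\nabla f(x)-\nabla f(y)\|=O(\|x-y\|)$ as $x\to y$;*

*(C3) $\tilde f(\cdot;y)$ is differentiable, and $\|\nabla\tilde f(x;y)-\nabla\tilde f(y;y)\|=o\big(1/\log(1/\|x-y\|)\big)$ as $x\to y$.*

*Proof:* See Appendix A. ∎

We consider three stepsize rules. Fix $\alpha,\beta\in(0,1)$.

**Exact line search.** The stepsize $\gamma^t$ minimizes $f(x^t+\gamma d^t)$ over $[0,1]$.

**Grid line search.** The stepsize $\gamma^t$ minimizes the same function over $\{0,1,\beta,\dots,\beta^{M_t}\}$, where $M_t\to\infty$ arbitrarily slowly.

**Successive line search (Armijo rule).** For continuously differentiable $f$, the stepsize is $\gamma^t=\beta^m$, where $m\ge0$ is the first integer with
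$$
f(x^t+\beta^md^t)\le f(x^t)+\alpha\beta^m\nabla f(x^t)^Td^t. \tag{4}
$$
Such an integer exists if $x^t$ is nonstationary and $\tilde f(\mathbb Bx^t;x^t)<\tilde f(x^t;x^t)$. Indeed, the slope in (4) is then nonpositive by (2). The case of a negative slope is standard, and Proposition 1(i) covers a zero slope.

> **Algorithm 1: Successive quasi-convex approximation for problem (1)**
>
> **Data:** $t=0$ and $x^0\in\mathcal X$. While $x^t$ is not stationary:
>
> **S1:** Compute an exact or inexact solution $\mathbb Bx^t$ of (3).
>
> **S2:** Obtain $\gamma^t$ from the chosen line search.
>
> **S3:** Set $x^{t+1}=x^t+\gamma^t(\mathbb Bx^t-x^t)$ and $t\leftarrow t+1$.

**Theorem 2 (Convergence to a stationary point).** *Let Algorithm 1 generate an infinite sequence $\{x^t\}$. Assume (B1)–(B3) and:*

*(B4) $\tilde f(\mathbb Bx^t;x^t)<\tilde f(x^t;x^t)$ for all $t$, and $\tilde f(\mathbb Bx^t;x^t)-\inf_{\mathcal X}\tilde f(\cdot;x^t)\to0$;*

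*(B5) $\{\mathbb Bx^t\}$ is bounded along every convergent subsequence of $\{x^t\}$.*

*Then the following statements hold.*

*(i) Under the exact or the grid line search, every limit point of $\{x^t\}$ is stationary.*

*(ii) Under the successive line search, with $f$ continuously differentiable, a limit point $y$ is stationary if one of (C1)–(C3) holds at $y$, or if $\|x^{t+1}-x^t\|\to0$.*

*Proof:* See Appendix B. ∎

**On the conditions (B1)–(B5).** Theorem 2 of [1] is the special case in which $f$ and $\tilde f(\cdot;y)$ are continuously differentiable, (C1) holds everywhere, and (3) is solved exactly. Condition (B3) is the derivative consistency of [4], (B4) is the inexactness criterion of [7], and (B5) is unchanged from [1]. Only separate continuity is required in (B2), and $\tilde f$ need not be an upper bound of $f$.

**On the quasi-convexity of the approximate function.** The example offered in [1] for the tightness of pseudo-convexity is $f(x)=\tilde f(x;y)=x^3$ on $[-1,1]$, at the point $0$. That point is already stationary, so the example does not conflict with Theorem 2.

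Part of Proposition 1(ii) is classical. A quasi-convex function has the pseudo-convexity property at a point with nonzero gradient if its domain is open, or if it is twice continuously differentiable on a full-dimensional domain [14]–[16]. These results do not give Proposition 1(i), since the slope can really vanish on a closed set (Appendix E). Our proof compares the approximate functions built at neighboring points instead.

Every failure of quasi-convexity can make the algorithm stall. Suppose that a continuously differentiable function is not quasi-convex. Its restriction $\psi$ to some segment, identified with $[0,1]$, then exceeds $\max(\psi(0),\psi(1))$ somewhere. The mean value theorem gives $0<s_0<s_1<1$ such that $\psi'(s_1)>0$ and $\psi>\psi(1)$ on $[s_0,s_1]$. Take
$$
\mathcal X=[s_0,1],\qquad f(x)=\psi'(s_1)x,\qquad \tilde f(x;y)=\psi(x)+(\psi'(s_1)-\psi'(y))x.
$$
All minimizers of $\tilde f(\cdot;s_1)=\psi$ lie to the right of $s_1$. Hence the exact line search never leaves the nonstationary point $s_1$, although (B2)–(B5) hold.

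**On the stepsize.** By (C2), the successive line search needs no further assumption when $\nabla f$ is locally Lipschitz. Theorem 6(iii) below shows that it can cycle when all the conditions in Theorem 2(ii) fail.

### A. Iteration Complexity

Let $f$ be differentiable and fix $R>0$. We measure stationarity by
$$
G(x)=\max\{\nabla f(x)^T(x-v):\ v\in\mathcal X,\ \|v-x\|\le R\}.
$$
This is the usual conditional gradient gap if $\mathcal X$ has diameter at most $R$, and it equals $R\|\nabla f(x)\|$ if $\mathcal X=\mathbb R^n$.

In this subsection, the approximate function $\tilde f^t$ of iteration $t$ need not depend continuously on $x^t$. It may be chosen freely subject to the following conditions, in which the modulus $\omega$ and the accuracy $\theta\in(0,1]$ are fixed:

(D1) $\tilde f^t$ is quasi-convex and differentiable, $\nabla\tilde f^t$ has modulus $\omega$, and $\nabla\tilde f^t(x^t)=\nabla f(x^t)$;

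(D2) $\|d^t\|\le R$ and $\tilde f^t(x^t)-\tilde f^t(\mathbb Bx^t)\ge\theta\big(\tilde f^t(x^t)-\inf_{\mathcal X}\tilde f^t\big)$.

The relative accuracy criterion in (D2) is that of [12]. For a convex approximation, the magnitude of the slope along $d^t$ is at least the decrease of $\tilde f^t$. This is false for quasi-convex functions, and the next result replaces it.

**Proposition 3 (Quantitative descent).** *Let $h$ be quasi-convex and differentiable on $\mathcal X$, and let $\nabla h$ have modulus $\omega$. Suppose that $x,b,v\in\mathcal X$ satisfy $\|b-x\|\le R$, $\|v-x\|\le R$,*
$$
\nabla h(x)^T(x-v)\ge\epsilon>0,\qquad h(x)-h(b)\ge\theta\big(h(x)-\inf\nolimits_{\mathcal X}h\big).
$$
*If*
$$
\lim_{r\downarrow0}\ \omega(r)\log(1/r)=0, \tag{5}
$$
*then $\nabla h(x)^T(x-b)\ge\Phi(\epsilon)$, where $\Phi(\epsilon)>0$ depends only on $\epsilon,\omega,R,\theta$. If $\omega(r)=Hr^\nu$ with $H>0$ and $0<\nu\le1$, one can take*
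$$
\Phi(\epsilon)=c_\nu\,\theta\,\epsilon\,\min\Big\{1,\Big(\frac{\epsilon}{HR^{1+\nu}}\Big)^{1/\nu}\Big\}, \tag{6}
$$
*where $c_\nu>0$ depends only on $\nu$.*

*Proof:* See Appendix C. ∎

**Theorem 4 (Iteration complexity).** *Let $\nabla f$ be $L$-Lipschitz on $\mathcal X$, and let $f(x^0)-\inf_{\mathcal X}f\le\Delta<\infty$. Assume (D1), (D2) and (5). Under the exact or the successive line search, the number of iterations with $G(x^t)\ge\epsilon$ is at most*
$$
\frac{\Delta}{\alpha\beta(1-\alpha)}\max\Big\{\frac1{\Phi(\epsilon)},\frac{LR^2}{\Phi(\epsilon)^2}\Big\}.
$$
*In particular, $G(x^t)\to0$ unless the algorithm stops. For $\omega(r)=Hr^\nu$, the bound is $O(\theta^{-2}\epsilon^{-2-2/\nu})$ as $\epsilon\downarrow0$, independently of the dimension.*

*Proof:* See Appendix D. ∎

### B. Special Cases

**Composite problems.** Let $f=f_0+g$, where $f_0$ is continuously differentiable and $g$ is convex on $\mathbb R^n$. If $\tilde f_0$ satisfies (B2)–(B3) for $f_0$, then $\tilde f_0+g$ satisfies them for $f$. Theorem 2(i) therefore applies whenever this sum is quasi-convex. The search is then carried out on $f_0+g$ itself, rather than on the differentiable upper bound used in [1, Alg. 2].

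**Jacobi algorithm.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, and replace Step S1 by the parallel best responses
$$
\mathbb B_kx^t\in\arg\min_{x_k\in\mathcal X_k}f(x_k,x^t_{-k}),\qquad k=1,\dots,K. \tag{7}
$$

**Theorem 5.** *Let $f$ be continuously differentiable. For all $y\in\mathcal X$ and all $k$, suppose that $f(\cdot,y_{-k})$ is quasi-convex and, regarded as its own approximate function, satisfies (C1) or (C3) at $y_k$. If the best responses (7) exist and satisfy (B5), then every limit point is stationary under each of the three line searches.*

*Proof:* See Appendix D. ∎

This contains [1, Th. 3]. When $\nabla f$ is locally Hölder continuous, quasi-convexity in each block is the only convexity required.

## IV. Example Application and Worst-Case Examples

### A. Minimum Energy Efficiency Maximization

In the MIMO interference channel of [13], the block $x_k$ is the transmit covariance matrix of link $k$, and $\mathcal X$ is compact. The rate $r_k(x)\ge0$ is smooth, and it is concave in $x_k$. The consumed power $P_k(x)\ge P_0>0$ includes a rate-dependent term, which we assume to be continuously differentiable. Maximizing the smallest energy efficiency is problem (1) with
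$$
f(x)=-\min_k\ r_k(x)/P_k(x).
$$
It is noted in [13] that the pseudo-convex framework does not apply, because $f$ is nondifferentiable. Methods with convex models, such as [7], can be used, but they give up the fractional structure. To retain it, define
$$
\begin{aligned}
\tilde r_k(x;y)&=r_k(x_k,y_{-k})+\sum_{j\ne k}\nabla_jr_k(y)^T(x_j-y_j),\\
\tilde P_k(x;y)&=\max\{P_0/2,\ P_k(y)+\nabla P_k(y)^T(x-y)\},\\
\tilde f(x;y)&=-\min_k\ [\tilde r_k(x;y)]^+/\tilde P_k(x;y).
\end{aligned}
$$
For $c>0$, the set $\{\tilde f(\cdot;y)\le-c\}$ is described by the convex constraints $\tilde r_k\ge c\tilde P_k$. For $c\le0$, it is $\mathcal X$. Hence (B1) holds, and (3) can be solved to any accuracy by bisection on $c$. Conditions (B2) and (B5) are immediate.

To verify (B3), observe that $[\tilde r_k]^+$ and $\tilde P_k$ have the same values and feasible directional derivatives at $y$ as $r_k$ and $P_k$. This includes the case $r_k(y)=0$, in which those derivatives of $r_k$ are nonnegative.

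By Theorem 2(i), any solver satisfying (B4), combined with the grid line search, produces only stationary limit points. The approximate function here is in general nondifferentiable, and it is constant wherever some $\tilde r_k$ is negative.

### B. Worst-Case Examples

**Theorem 6 (Tightness).** *Fix $\alpha,\beta\in(0,1)$. There is a constant $L$, depending only on $\beta$, for which (i) and (ii) hold with $\Delta=2$ and $R=\theta=1$, under both the exact and the successive line search.*

*(i) For all $\nu,\epsilon\in(0,1]$, there is a run satisfying the assumptions of Theorem 4, with convex $\tilde f^t$ and $\omega(r)=2r^\nu$, in which $G(x^t)\ge\epsilon$ for all $t<\lfloor\beta^2\epsilon^{-2-2/\nu}\rfloor$.*

*(ii) There is a modulus $\omega(r)=O(1/\log(1/r))$ with the following property. For every $T$, some run with pseudo-convex $\tilde f^t$ satisfies all assumptions of Theorem 4 except (5), and has $G(x^t)\ge1$ for all $t<T$.*

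*(iii) There is a problem on a triangle that satisfies (B1)–(B5), for which Algorithm 1 with exact solutions of (3) and the successive line search alternates between two nonstationary points. The gradients of $f$ and $\tilde f(\cdot;y)$ have a modulus $O(1/\log(1/r))$.*

*Proof:* See Appendix E. ∎

In (i) and (ii), the dimension grows with the length of the run, and a particular minimizer of each approximate problem is selected. Part (i) shows that the exponent in Theorem 4 is optimal, and that it is the same for quasi-convex as for convex approximations. Parts (ii) and (iii) show that the rate $o(1/\log(1/r))$ cannot be replaced by $O(1/\log(1/r))$ in (5) or in (C3).

Part (ii) also separates pseudo-convex from convex approximations. For convex $h$ in Proposition 3, comparison with the point $x+\rho(v-x)$, $0<\rho\le1$, gives
$$
\nabla h(x)^T(x-b)\ge h(x)-h(b)\ge\theta\rho\,(\epsilon-R\,\omega(R\rho)).
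$$
So for convex approximations, every modulus yields a finite complexity bound.

## V. Concluding Remarks

Successive approximation with the exact line search converges when the approximate functions merely have convex sublevel sets, and differentiability is not needed. The search direction may have zero slope, but the approximate functions at nearby points force a strict decrease along it. Regularity of the gradients matters for the Armijo rule and for rates, and for the approximate functions the threshold is the modulus $1/\log(1/r)$ in both cases. The exponent of the complexity bound is optimal; we have not tried to optimize its constants.

## Appendix A: Proof of Proposition 1

The first lemma makes joint continuity of $\tilde f$ unnecessary.

**Lemma 7.** *Assume (B1)–(B2). Let $y^j\to y$ and $z^j\to z$ in $\mathcal X$, and let $c>\inf_{\mathcal X}\tilde f(\cdot;y)$. If $\tilde f(z^j;y^j)\le c$ for all large $j$, then $\tilde f(z;y)\le c$.*

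*Proof:* The set $\{x\in\mathcal X:\tilde f(x;y)<c\}$ is nonempty and open in $\mathcal X$. It therefore contains a simplex $P$ of the same dimension as $\mathcal X$. Let $w$ be the barycenter of $P$. For large $j$, we have $\tilde f(\cdot;y^j)<c$ at the vertices of $P$ by (B2), and hence on $P$ by (B1).

Fix $\lambda\in(0,1)$. The point $w^j=w+\frac{1-\lambda}{\lambda}(z-z^j)$ belongs to $P$ for large $j$, and
$$
(1-\lambda)z+\lambda w=(1-\lambda)z^j+\lambda w^j.
$$
Thus $\tilde f((1-\lambda)z+\lambda w;y^j)\le c$ by (B1). Let $j\to\infty$, and then let $\lambda\downarrow0$. ∎

For $w\in\mathcal X$, define
$$
\mathcal A(w)=\{x\in\mathcal X:\tilde f(w;x)<\tilde f(x;x)\}.
$$
*This set is open in $\mathcal X$.* To see this, let $\tilde f(w;x)<c<\tilde f(x;x)$, and suppose that $x^j\to x$ with $x^j\notin\mathcal A(w)$. Then $\tilde f(x^j;x^j)\le\tilde f(w;x^j)\le c$ for large $j$, and Lemma 7 gives the contradiction $\tilde f(x;x)\le c$.

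Moreover, (2) and (B3) give
$$
f'(x;w-x)\le0\qquad\text{for all }x\in\mathcal A(w). \tag{8}
$$

**Lemma 8.** *Let $h$ be quasi-convex and locally Lipschitz on $\mathcal X$. Let $y,v,b\in\mathcal X$ satisfy $h'(y;v-y)<0$ and $h(b)<h(y)$. Then $h(y+s(b-y))<h(y)$ for all $s\in(0,1]$.*

*Proof:* Put $d=b-y$, $u=v-y$, $g=-h'(y;u)$ and $\phi(s)=h(y)-h(y+sd)$. Let $s_*<1$ be the largest zero of $\phi$ in $[0,1]$, and suppose that $s_*>0$.

For $s>s_*$ close to $s_*$, the number $r=2\phi(s)/g$ is positive and small, so $h(y+ru)\le h(y)-\phi(s)$. The point $z=y+s_*d+(1-s_*/s)ru$ lies on $[y+ru,\,y+sd]$. Therefore
$$
h(z)\le h(y)-\phi(s)=h(y+s_*d)-\phi(s).
$$
If $M$ is a Lipschitz constant of $h$ near $y+s_*d$, this gives
$$
\phi(s)\le M(1-s_*/s)\,\|u\|\,2\phi(s)/g.
$$
Dividing by $\phi(s)$ and letting $s\downarrow s_*$ yields $1\le0$. Hence $s_*=0$. ∎

*Proof of Proposition 1:* Choose $v\in\mathcal X$ such that $u=v-y$ satisfies $f'(y;u)=-g<0$. By (B3), $y$ does not minimize $\tilde f(\cdot;y)$. Put $d=b-y$ and $y_s=y+sd$. The direction $u$ is feasible at $y_s$ for $s<1$, since $y_s+(1-s)u=sb+(1-s)v$.

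(i) We first show that, for $0\le s<\gamma\le1$,
$$
[y,y_s]\subseteq\mathcal A(y_\gamma)\ \text{ and }\ f(y_s)=f(y)
\quad\Longrightarrow\quad(1-s/\gamma)f'(y_s;u)\le-g. \tag{9}
$$
The points $y_\sigma+(1-\sigma/\gamma)ru$, $0\le\sigma\le s$, form an initial part of the segment from $y+ru$ to $y_\gamma$. For small $r>0$, they all belong to $\mathcal A(y_\gamma)$, because this set is open and $[y,y_s]$ is compact. By (8), the continuous function $f$ has a nonpositive right derivative along them, so it is nonincreasing there. Thus
$$
f(y_s+(1-s/\gamma)ru)-f(y_s)\le f(y+ru)-f(y).
$$
Dividing by $r$ and letting $r\downarrow0$ proves (9).

Since $y\in\mathcal A(b)$, there is $\bar\gamma\in(0,1)$ with $[y,y_{\bar\gamma}]\subseteq\mathcal A(b)$. By (8), $f(y_s)$ is nonincreasing on $[0,\bar\gamma]$. Suppose that $f(y_\gamma)=f(y)$ for some $\gamma\in(0,\bar\gamma]$. Then $f$ is constant on $[y,y_\gamma]$.

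Applying (9) with the target $y_1=b$ shows that $f'(y_s;u)<0$ for all $s\in[0,\gamma)$. Lemma 8, applied to $\tilde f(\cdot;y_s)$ at $y_s$, then gives $y_s\in\mathcal A(y_\gamma)$ for all such $s$. We may therefore apply (9) again, now with the target $y_\gamma$:
$$
(1-s/\gamma)f'(y_s;u)\le-g,\qquad0\le s<\gamma.
$$
The derivatives $f'(y_s;u)$ are bounded because $f$ is locally Lipschitz. Letting $s\uparrow\gamma$ gives $0\le-g$, a contradiction.

(ii) Under (C1), the claim follows from the definition of pseudo-convexity and (B3). In the other two cases, (8) gives $\nabla f(y)^Td\le0$. Suppose that equality holds.

Assume (C2), with constant $L$. For each $s\in(0,1]$, Lemma 8 gives $y\in\mathcal A(y_s)$, so $y+ru\in\mathcal A(y_s)$ for small $r>0$. By (8),
$$
-r\nabla f(y+ru)^Tu\le-s\nabla f(y+ru)^Td\le sLr\|u\|\|d\|.
$$
Dividing by $r$ and letting $r\downarrow0$ gives $g\le sL\|u\|\|d\|$. This is false for small $s$.

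Assume (C3). Put $h=\tilde f(\cdot;y)$, $\phi(s)=h(y)-h(y_s)$ and $\lambda(s)=1/\log(1/s)$. Lemma 8 gives $\phi(s)>0$ for $s>0$, and (C3) gives $\phi(s)=o(s\lambda(s))$. Let $r=(1+\lambda(s)/4)\phi(s)/g$. For small $s$, we have $r\le s$ and
$$
h(y)-h(y+ru)=r\big(g+o(\lambda(s))\big)\ge\phi(s).
$$
Hence (2) gives $\nabla h(y_s)^T(ru-sd)\le0$. For small $s$, it follows that
$$
s\phi'(s)\le r\big(g+o(\lambda(s))\big)\le(1+\lambda(s)/2)\,\phi(s).
$$
Since $\lambda'=\lambda^2/s$, the positive function $\phi(s)/(s\sqrt{\lambda(s)})$ is nonincreasing near $0$. But it tends to $0$ as $s\downarrow0$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

Suppose that a limit point $y$ is nonstationary. By (B5), there is a subsequence $\mathcal T$ along which $x^t\to y$ and $\mathbb Bx^t\to b\in\mathcal X$. Put $d=b-y$. Under every stepsize rule, $f(x^t)$ is nonincreasing, so the whole sequence of values decreases to $f(y)$.

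Choose $w$ and $c$ with $\tilde f(w;y)<c<\tilde f(y;y)$. By (B4) and (B2),
$$
\tilde f(\mathbb Bx^t;x^t)\le\tilde f(w;x^t)+o(1)\le c
$$
for large $t\in\mathcal T$. Lemma 7 gives $\tilde f(b;y)\le c<\tilde f(y;y)$. Thus $d\ne0$, and Proposition 1 applies to $y$ and $b$.

(i) Choose $m$ with $f(y+\beta^md)<f(y)$. For large $t\in\mathcal T$, both rules give
$$
f(x^{t+1})\le f(x^t+\beta^md^t)<f(y),
$$
a contradiction.

(ii) There is an $m$ with
$$
f(y+\beta^md)<f(y)+\alpha\beta^m\nabla f(y)^Td.
$$
This follows from differentiability if $\nabla f(y)^Td<0$, and from Proposition 1(i) if $\nabla f(y)^Td=0$. By continuity, (4) holds with this $m$ for large $t\in\mathcal T$. Hence $\gamma^t\ge\beta^m$, and
$$
\|x^{t+1}-x^t\|\ge\beta^m\|d^t\|,\qquad f(x^t)-f(x^{t+1})\ge\alpha\beta^m|\nabla f(x^t)^Td^t|.
$$
The first inequality excludes $\|x^{t+1}-x^t\|\to0$. The second gives $\nabla f(y)^Td=0$, which excludes (C1)–(C3) by Proposition 1(ii). ∎

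## Appendix C: Proof of Proposition 3

The proposition reduces to the following estimate in two variables.

**Lemma 9.** *Let $U$ be continuous and quasi-concave on $[0,1]\times[0,\infty)$. Put $\phi(p)=U(p,0)$, and suppose that $\phi(0)=0$ and $\phi(1)\ge\theta\sup U$. Suppose also that*
$$
|U(p,q)-\phi(p)-q\,a(p)|\le qE(q), \tag{10}
$$
*where $a$ is bounded, $a(0)=1$, and $E$ is a modulus with $E(1)\le1/8$. Then, for each $\eta\in(0,\theta/8]$, there is $s\in(0,1)$ with $\phi(s)=\eta$ and*
$$
\frac\eta s\ \ge\ \kappa(\eta):=\frac\theta{36}\exp\Big(-20-512\int_\eta^1\frac{E(q)}q\,dq\Big).
$$

*Proof:* We follow a sequence of levels along the edge $q=0$, and show that the secant slope of $\phi$ divided by $a^2$ is almost nonincreasing. We use $E(q)\le\max(1,q)/8$ throughout.

*Step 1: The levels.* Start from $s_0=0$ and $\eta_0=\eta$. Given $s_n$ and $\eta_n$, put
$$
a_n=a(s_n),\qquad\sigma_n=(2a_n)^{-1/2},\qquad\eta_{n+1}=(1+\sigma_n)\eta_n,\qquad S_{n+1}=\sum_{i\le n}\frac{\eta_i}{a_i^2}.
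$$
We claim that, if $S_{n+1}\le\theta/4$, there is $s_{n+1}\in(s_n,1)$ with
$$
\phi(s_{n+1})=\phi(s_n)+\eta_n,\qquad a_{n+1}\ge\tfrac12\max_{i\le n}a_i. \tag{11}
$$
In particular, all $a_n\ge1/2$ and all $\sigma_n\le1$.

To prove the claim by induction, let $A=a_j=\max_{i\le n}a_i\ge1$. Then
$$
\phi(s_n)+\eta_n=\sum_{i\le n}\eta_i\le\theta A^2/4.
$$
By (10), $U(s_j,q)\ge7qA/8$ for $0\le q\le A$. Hence both $\phi(1)$ and $U(s_j,\theta A)$ are at least $7\theta A^2/8$. The intermediate value theorem gives $s_{n+1}$.

The segment from $(s_j,\theta A)$ to $(1,0)$ contains a point $(s_{n+1},q)$ with $0<q<\theta A$. Quasi-concavity and (10) give
$$
7\theta A^2/8\le U(s_{n+1},q)\le\theta A^2/4+q(a_{n+1}+A/8).
$$
Thus $a_{n+1}\ge A/2$, which proves (11).

Since $a$ is bounded and $\eta_n\ge\eta$, the construction stops at some $N\ge1$ with $S_N\le\theta/4<S_{N+1}$. We have $\eta_N/a_N^2\le8\eta_{N-1}/a_{N-1}^2\le8S_N$, and therefore $S_N>\theta/36$. For $n<N$, put
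$$
\ell_n=s_{n+1}-s_n,\qquad m_n=\frac{\eta_n}{a_n^2\ell_n},\qquad\xi_n=\frac{E(4\eta_n/a_n)}{a_n}.
$$
Since $4\eta_n/a_n\le a_n$, we have $\xi_n\le1/4$. Since $S_N=\sum_{n<N}m_n\ell_n$ and $\sum_{n<N}\ell_n\le1$,
$$
\max_{n<N}m_n>\theta/36. \tag{12}
$$

*Step 2: Consecutive slopes.* Fix $n\le N-2$, and let
$$
Q=\frac{\eta_n+\eta_{n+1}}{a_n(1-\xi_n)},\qquad Q'=\frac{\ell_{n+1}}{\ell_n+\ell_{n+1}}\,Q.
$$
Then $Q'\le Q\le4\eta_n/a_n$, so (10) gives $U(s_n,Q)\ge\phi(s_{n+2})$. The point $(s_{n+1},Q')$ lies between $(s_n,Q)$ and $(s_{n+2},0)$. Hence $U(s_{n+1},Q')\ge\phi(s_{n+2})$, and (10) yields
$$
\eta_{n+1}\le Q'(a_{n+1}+a_n\xi_n)\le Q'a_{n+1}(1+2\xi_n).
$$
Put $z=a_{n+1}/a_n\ge1/2$ and $w=z\exp(4\xi_n)$, so that $w\ge z(1+2\xi_n)/(1-\xi_n)$. The last inequality implies
$$
\eta_{n+1}(1+\ell_n/\ell_{n+1})\le(\eta_n+\eta_{n+1})\,w.
$$
After division by $\eta_n$, this becomes
$$
z^2\frac{m_{n+1}}{m_n}\le(2+\sigma_n)w-1-\sigma_n
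=w^2\Big(1+\sigma_n\Big(1-\frac1w\Big)\Big)-(1+\sigma_n)(w-1)^2.
$$
Thus $\log(m_{n+1}/m_n)\le8\xi_n+\sigma_n(1-1/w)$. Furthermore,
$$
1-1/w\le1-1/z+8\xi_n\le2(1-z^{-1/2})+8\xi_n.
$$
Since $\sigma_nz^{-1/2}=\sigma_{n+1}$, we obtain
$$
\log(m_{n+1}/m_n)\le2(\sigma_n-\sigma_{n+1})+16\xi_n. \tag{13}
$$

*Step 3: The sum of the errors.* Let $I=\int_\eta^1E(q)\,dq/q$, and note that $\xi_n=2\sigma_n^2E(8\sigma_n^2\eta_n)$. Every index $n<N$ falls into one of three groups.

- If $\eta_n\le1/8$, then $\xi_n\le16\sigma_nE(\eta_n)\le32\int_{\eta_n}^{\eta_{n+1}}E(q)\,dq/q$. These terms sum to at most $32I$.
- If $\eta_n>1/8$ and $8\sigma_n^2\eta_n\le1$, then $\xi_n\le\frac14\sigma_n(8\eta_n)^{-1/2}\le(8\eta_n)^{-1/2}-(8\eta_{n+1})^{-1/2}$. Here we used $1-(1+\sigma)^{-1/2}\ge\sigma/4$ on $[0,1]$. These terms sum to at most $1$.
- If $8\sigma_n^2\eta_n>1$, then $\xi_n\le\eta_n/(2a_n^2)$. These terms sum to at most $S_N/2\le1/8$.

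Summing (13) gives $m_n\le m_0\exp(\sqrt2+18+512I)$ for all $n<N$. Since $m_0=\eta/s_1$, the lemma follows from (12) with $s=s_1$. ∎

*Proof of Proposition 3:* Move $v$ toward $x$ until $\nabla h(x)^T(x-v)=\epsilon$. Put $\delta=\nabla h(x)^T(x-b)$, which is nonnegative by (2). We may assume $\delta\le\epsilon$, since $\Phi(\epsilon)$ can be taken to be at most $\epsilon$.

Let $D=2R$, and let $\rho$ be the largest number in $(0,1/16]$ with $D\omega(D\rho)\le\epsilon/32$. With $x_p=x+p(b-x)$, define
$$
U(p,q)=\frac1{\epsilon\rho}\Big[h(x)-h\Big(\frac{x_p+\rho qv}{1+\rho q}\Big)\Big],\qquad a(p)=\frac{\nabla h(x_p)^T(x_p-v)}\epsilon.
$$
The argument of $h$ is a linear-fractional map into the triangle with vertices $x,b,v$. Such a map sends segments to segments, so $U$ is quasi-concave. Also $U(0,0)=0$, $U(1,0)\ge\theta\sup U$ and $a(0)=1$. Since $\nabla h(x)^T(x_p-v)=\epsilon-p\delta\in[0,\epsilon]$, we have $|a(p)|\le1+D\omega(D)/\epsilon$.

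The argument of $h$ equals $x_p+\tau(v-x_p)$ with $\tau=\rho q/(1+\rho q)$. The first-order expansion of $h$ at $x_p$ has error at most $\tau D\omega(\tau D)$, and $0\le q-\tau/\rho\le\rho q^2$. Hence (10) holds with
$$
E(q)=\rho q\big(1+D\omega(D)/\epsilon\big)+D\omega(D\rho q)/\epsilon.
$$
By concavity, $E(1)\le\rho+2D\omega(D\rho)/\epsilon\le1/8$.

Apply Lemma 9. The resulting point satisfies $s\le\eta/\kappa(\eta)$, and the mean value theorem gives $\phi(s)/s\le(\delta+D\omega(Ds))/(\epsilon\rho)$. Therefore
$$
\delta\ge\epsilon\rho\,\kappa(\eta)-D\,\omega\big(D\eta/\kappa(\eta)\big),\qquad0<\eta\le\theta/8. \tag{14}
$$
The right-hand side depends only on $\eta,\epsilon,\omega,R,\theta$.

Under (5), we have $\int_\eta^1E(q)\,dq/q=o(\log\log(1/\eta))$. Thus $\kappa(\eta)\ge(\log(1/\eta))^{-1/2}$ for small $\eta$, while the last term of (14) is $o(1/\log(1/\eta))$. The right-hand side of (14) is therefore positive for some $\eta$, and this provides $\Phi(\epsilon)$.

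If $\omega(r)=Hr^\nu$, then $E(q)\le q^\nu/8$ on $[0,1]$, so $\kappa(\eta)\ge\frac\theta{36}\exp(-20-64/\nu)$. Let $\eta\downarrow0$ in (14), and substitute $\rho=\min\{1/16,(\epsilon/(32HD^{1+\nu}))^{1/\nu}\}$. This gives (6). ∎

## Appendix D: Proofs of Theorems 4 and 5

*Proof of Theorem 4:* Put $\delta^t=-\nabla f(x^t)^Td^t$. By Proposition 3, $\delta^t>0$ at every nonstationary iterate, and $\delta^t\ge\Phi(\epsilon)$ whenever $G(x^t)\ge\epsilon$. The Lipschitz continuity of $\nabla f$ gives
$$
f(x^t+\gamma d^t)\le f(x^t)-\gamma\delta^t+\tfrac12LR^2\gamma^2,\qquad0\le\gamma\le1.
$$
Hence the successive line search returns $\gamma^t\ge\min\{1,2\beta(1-\alpha)\delta^t/(LR^2)\}$, and
$$
f(x^t)-f(x^{t+1})\ge\alpha\beta(1-\alpha)\min\{\delta^t,(\delta^t)^2/(LR^2)\}.
$$
The exact line search decreases $f$ at least as much. The decreases sum to at most $\Delta$, which proves the bound. ∎

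*Proof of Theorem 5:* Let $y$ be nonstationary, and let $b$ be any vector of best responses at $y$. By (2), $\nabla_kf(y)^T(b_k-y_k)\le0$ for every $k$. For some $k$, the point $y_k$ is nonstationary for $f(\cdot,y_{-k})$ on $\mathcal X_k$. Proposition 1(ii), applied to this function as its own approximation, makes the $k$-th inequality strict. Thus $\nabla f(y)^T(b-y)<0$. In particular, the successive line search is well defined at every iterate.

Now suppose that $x^t\to y$ and $\mathbb Bx^t\to b$ along a subsequence, with $y$ nonstationary. By continuity of $f$, the limit $b$ is a vector of best responses at $y$, so $\nabla f(y)^T(b-y)<0$. The arguments (i) and (ii) of Appendix B then give, respectively, $f(x^{t+1})<f(y)$ and $\nabla f(y)^T(b-y)=0$. Both are impossible. ∎

## Appendix E: Proof of Theorem 6

*Step 1: A slow run.* The objective function below is modeled on the chain constructions of Carmon, Duchi, Hinder and Sidford [17]. Fix a smooth, compactly supported function $\chi:\mathbb R\to[-1,1]$ such that

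- $\chi(0)=0$ and $\chi'(0)=-1$;
- $\chi(z)=-1$ if and only if $z=1$;
- $\chi(z)=0$ for $z\ge1/\beta$.

Let $\delta\le1$ be a power of $\beta$, let $g\in(0,1]$, and put $N=\lfloor\delta^{-2}\rfloor$. For $x=(p_1,\dots,p_N,q)$, with the convention $p_0=\delta$, define
$$
\mathcal X=\{x\in[0,1]^{N+1}:\|x\|\le2\},\qquad
f(x)=\delta^2\sum_{i=1}^N\chi(p_{i-1}/\delta)^2\,\chi(p_i/\delta)-gq.
$$
The Hessian of $f$ is tridiagonal, and its entries are bounded in terms of $\chi$ alone. This fixes $L$. Also $f(0)-\inf_{\mathcal X}f\le2$.

For $0\le t\le N$, put $x^t=\delta(e_1+\dots+e_t)$. Since $\chi'(1)=0$, for $t<N$ we have
$$
\nabla f(x^t)=-\delta e_{t+1}-ge_{N+1},\qquad f(x^t+\gamma e_{t+1})=f(x^t)+\delta^2\chi(\gamma/\delta).
$$
The points $x^t+e_{t+1}$ and $x^t+e_{N+1}$ are feasible. In particular, $G(x^t)\ge g$.

Suppose that a function $h\ge0$ on $[0,1]^2$ satisfies
$$
h(1,0)=0,\qquad\nabla h(0,0)=-(\delta,g). \tag{15}
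$$
Then $\tilde f^t(x)=h(p_{t+1},q)$ has the gradient $\nabla f(x^t)$ at $x^t$, and it is minimized by $\mathbb Bx^t=x^t+e_{t+1}$. The exact line search returns $\gamma^t=\delta$. So does the successive line search, because larger powers of $\beta$ give no decrease, whereas $\delta$ satisfies (4). Hence the points $x^t$ form a run with $G(x^t)\ge g$ for all $t<N$.

*Step 2: Proof of (i).* Let $\delta$ be the smallest power of $\beta$ with $\delta\ge\epsilon^{1+1/\nu}$. Put $g=\delta^{\nu/(1+\nu)}\ge\max(\epsilon,\delta)$ and
$$
h(p,q)=\frac1{2\delta}\big([\delta-\delta p-gq]^+\big)^2.
$$
This function is convex and satisfies (15). Its gradient is $-[1-p-gq/\delta]^+(\delta,g)$. At two points of $[0,1]^2$ at distance $r$, the gradients differ by at most
$$
\sqrt2\,g\min\{1,\sqrt2\,gr/\delta\}\le2g^{1+\nu}\delta^{-\nu}r^\nu=2r^\nu.
$$
Finally, $N\ge\lfloor\beta^2\epsilon^{-2-2/\nu}\rfloor$.

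*Step 3: Functions with straight level lines.* Let $k(u)=1/\log(30/u)$ on $(0,3]$, with $k(0)=0$ and $k(u)=k(3)$ for $u>3$. Then $k<1/2$. On $(0,3)$, we have $k'=k^2/u$ and $k''=k^2(2k-1)/u^2<0$, so $k$ is a modulus.

Fix $\tau\in[0,1]$. For $(p,q)\in[0,1]^2\setminus\{0\}$, the ratio $(q+k(u+\tau)p)/u$ decreases strictly on $(0,2]$, from $+\infty$ to a value below $1$. Let $U_\tau(p,q)$ be the point at which it equals $1$, and put $U_\tau(0,0)=0$. Then $0\le U_\tau\le p+q$, and for $u\in(0,2]$,
$$
\operatorname{sign}\big(U_\tau(p,q)-u\big)=\operatorname{sign}\big(q+k(u+\tau)p-u\big). \tag{16}
$$
Hence $U_\tau$ is quasi-concave. Away from the origin, implicit differentiation gives
$$
\nabla U_\tau=\frac{(k(w),1)}{1-\zeta k(w)},\qquad w=U_\tau+\tau,\qquad\zeta=\frac{U_\tau-q}w\in[0,1]. \tag{17}
$$
This gradient has norm at most $3$ and tends to $(k(\tau),1)$ at the origin. Thus $U_\tau$ is continuously differentiable on the square.

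Consider two nonzero points at distance $r$, with parameters $(w,\zeta)$ and $(w',\zeta')$, where $w'\le w$. Then $|w-w'|\le3r$ and $|\zeta-\zeta'|\le\min\{1,7r/w\}$. The concavity of $k$ gives
$$
|k(w)-k(w')|\le3k(r),\qquad k(w)\,|\zeta-\zeta'|\le7k(r).
$$
By (17), $\nabla U_\tau$ has modulus $Ck$, with $C$ independent of $\tau$.

*Step 4: Proof of (ii).* Put $u_*=U_0(1/2,0)$, so that $k(u_*)=2u_*$. By (16), $U_\tau(1,0)>u_*$ for every $\tau$. Let $\delta$ be a small power of $\beta$, choose $\tau>0$ with $k(\tau)=\delta$, and define
$$
h=\frac1{2u_*}\big([u_*-U_\tau]^+\big)^2.
$$
Then (15) holds with $g=1$. The gradient $\nabla h=-[1-U_\tau/u_*]^+\nabla U_\tau$ has modulus $C'k$, with $C'$ independent of $\delta$.

To check pseudo-convexity, let $h(z')<h(z)$, and write $z'=(p',q')$ and $u=U_\tau(z)$. Then $u<u_*$ and $U_\tau(z')>u$. By (17), $\nabla h(z)^T(z'-z)$ is a negative multiple of $q'+k(u+\tau)p'-u$. This last quantity is positive: by (16) if $u>0$, and because $k(\tau)>0$ if $u=0$.

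Step 1 now gives a run with $G(x^t)\ge1$ for $t<\lfloor\delta^{-2}\rfloor$, and $\delta$ can be arbitrarily small.

*Step 5: Proof of (iii).* Let $\mathcal X$ be the triangle with vertices $y_1=(0,0)$, $y_2=(1,0)$ and $(1/2,q_0)$, where $q_0>0$ is so small that $U_0(1/2,q_0)<U_0(1,0)$. Put $V_1=U_0$, $V_2(p,q)=U_0(1-p,q)$ and $c_i=[u_*-V_i]^+$. Define
$$
f(x)=\tfrac12\big(c_1(x)^2+c_2(x)^2\big),\qquad\tilde f(x;y)=-c_1(y)V_1(x)-c_2(y)V_2(x).
$$
By (16), $c_1$ vanishes for $p\ge1/2$, and $c_2$ vanishes for $p\le1/2$. So at most one term of $\tilde f(\cdot;y)$ is present, and (B1) holds. Conditions (B2), (B3) and (B5) are immediate, and Step 3 gives the stated moduli.

We have $\nabla f(y_1)=\nabla f(y_2)=(0,-u_*)$, so neither vertex is stationary. The affine function on the right of (16), with $\tau=0$ and $u=V_1(y_2)$, vanishes at $y_2$ and is negative at the other two vertices. Hence $y_2$ is the unique minimizer of $\tilde f(\cdot;y_1)$. By symmetry, $y_1$ is the unique minimizer of $\tilde f(\cdot;y_2)$.

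Finally, $f(y_1)=f(y_2)$ and $\nabla f(y_i)^T(y_2-y_1)=0$, so the unit stepsize satisfies (4) at both vertices. Started at $y_1$, the algorithm satisfies (B4) and alternates between $y_1$ and $y_2$. ∎
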